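# A Short Stability Proof for Nonlinear Weakly Hard Real-Time Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertneck, Linsenmayer and Allgöwer (2020) gave a sufficient condition for global asymptotic stability of nonlinear sampled-data systems whose dropouts obey a weakly hard real-time (WHRT) constraint. It requires dissipation inequalities for a common function $V$, a bound on the length of each hold interval, and a negative sum of growth rates along certain walks in a graph. This paper gives a short proof of their theorem under the same hypotheses. The key step is that $V$ can reach an exponential envelope only if a certain ratio blows up, which takes at least the admissible hold time. No hybrid Lyapunov function, auxiliary differential equation or non-monotonic Lyapunov theorem is needed.

**Keywords:** control over networks, sampled-data systems, weakly hard real-time constraints

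## 1. Introduction

A controller that shares a network or a processor with other tasks will occasionally miss an update. WHRT constraints (Bernat et al., 2001) describe such misses deterministically, by restricting the loss patterns in every window of a given length. For linear plants, they were used for stability analysis by Blind and Allgöwer (2015) and for controller design, through a graph description, by Linsenmayer and Allgöwer (2017).

Nonlinear plants were treated by Hertneck et al. (2020, Theorem 14), whose proof has two layers. The first bounds the growth of a function $V$ while the input is held. Following Nešić et al. (2009), it augments $V$ by an error term weighted with the solution of a Riccati equation. The initial value of that solution is tuned to the hold interval by means of a result of Carnevale et al. (2007). The second layer adapts a non-monotonic Lyapunov theorem from Michel et al. (2015) and verifies its conditions, which requires a separate estimate of the sampling error. The later version of the growth bound in Hertneck and Allgöwer (2021, Proposition 1) uses the same weighted function. We have not been able to consult the journal follow-up (Hertneck et al., 2021).

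In this paper, we prove the theorem without either construction. We divide the squared error measure by the gap between $V$ and an exponential envelope. The gap can close only if this ratio becomes unbounded, and one differentiation shows that this cannot happen within a hold interval. The theorem then follows by adding exponents.

The argument draws on ideas from event-triggered control. Tabuada (2007) bounded inter-event times by a Riccati inequality for the ratio of the error norm to the state norm, and Girard (2015) used a ratio whose denominator contains an additional dynamic variable. The gap to an envelope is the performance residual of Ong and Cortés (2021). Multiplying scalar growth factors along a dropout sequence is standard, see e.g. Gaukler et al. (2019), and the subdivision of walks is that of Hertneck et al. (2020). Our contribution is the choice of the ratio, which yields exactly the sampling bound of Nešić et al. (2009), and the resulting proof.

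Section 2 describes the setup. Section 3 treats a single hold interval, and Section 4 states the theorem. An example and a conclusion follow in Sections 5 and 6. The proofs are in Appendices A and B.

*Notation.* We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. An inequality containing a gradient is required at all points where that gradient exists.

## 2. Setup

### 2.1 Control System

The plant is $\dot x=f_p(x,u)$, $x(0)=x_0\in\mathbb R^{n_x}$, where $f_p$ is continuously differentiable and $f_p(0,0)=0$. The feedback law $\kappa$ comes with the following function.

**Assumption 1.** There are a locally Lipschitz function $V$ and $\underline\alpha_V,\overline\alpha_V\in\mathcal K_\infty$ such that
$$\underline\alpha_V(\|x\|)\le V(x)\le\overline\alpha_V(\|x\|)\quad\text{for all }x, \tag{1}$$
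and $\langle\nabla V(x),f_p(x,\kappa(x))\rangle<0$ for $x\ne0$.

An update is attempted at each time $kh$, where $h>0$ and $k\in\mathbb N_0$. We set $\nu_k=1$ if it succeeds and $\nu_k=0$ otherwise. As in Hertneck et al. (2020), there is no delay and $\nu_0=1$. With $0=\tau_0<\tau_1<\dots$ denoting the times of success, the closed loop and its sampling error are
$$\dot x(t)=f_p\big(x(t),\kappa(x(\tau_z))\big),\qquad e(t)=x(\tau_z)-x(t),\qquad \tau_z\le t<\tau_{z+1}, \tag{2}$$
with $x$ continuous. Between updates we thus have $\dot x=f(x,e)$ and $\dot e=g(x,e)$, where $f(x,e):=f_p(x,\kappa(x+e))$ and $g:=-f$.

### 2.2 Weakly Hard Real-Time Constraints

We write $\nu\vdash\eta$ if the sequence $\nu$ satisfies the constraint $\eta$. For instance, $\binom nm$ demands at least $n$ successes in any $m$ consecutive attempts. The relation $\eta'\preceq\eta$ means that $\nu\vdash\eta'$ implies $\nu\vdash\eta$. The largest number of consecutive losses permitted by $\eta$ is finite and is denoted by $w=w(\eta)$.

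**Definition 2.** A WHRT graph $\mathcal G_\eta$ is a finite directed graph with edge labels in $\mathbb N$ that has the following property. For every $\nu\vdash\eta$ with $\nu_0=1$, the numbers $l_z:=(\tau_{z+1}-\tau_z)/h$, $z\in\mathbb N_0$, are the successive labels of an infinite walk.

Since $l_z\le w+1$, edges with larger labels are never used, and we discard them.

**Definition 3.** The cost of a finite walk is the sum of its labels. For $c_{\rm walk}\in\mathbb N$, the set $\mathcal S(\mathcal G_\eta,c_{\rm walk})$ consists of the walks whose cost is at least $c_{\rm walk}$, but falls below $c_{\rm walk}$ when the last edge is deleted.

Each such walk has at most $c_{\rm walk}$ edges and cost at most $c_{\rm walk}+w$. In particular, the set is finite.

### 2.3 Problem Statement

The aim is global asymptotic stability of $(x,e)=0$ for (2). That is, solutions must exist for all $t\ge0$ and converge to zero, and $\sup_t\|(x(t),e(t))\|$ must tend to zero as $x_0\to0$.

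## 3. Emulation of the Controller

We first study the plant under a held input, using the assumption of Hertneck et al. (2020).

**Assumption 4** (with parameters $\gamma,L>0$ and $\epsilon\in\mathbb R$). There are a locally Lipschitz function $W$, a continuous function $H\ge0$ and $\underline\alpha_W,\overline\alpha_W\in\mathcal K_\infty$ such that, for all $x$ and $e$, we have $\underline\alpha_W(\|e\|)\le W(e)\le\overline\alpha_W(\|e\|)$ and
$$\langle\nabla (W^2)(e),g(x,e)\rangle\le 2LW^2(e)+2W(e)H(x), \tag{3}$$
$$\langle\nabla V(x),f(x,e)\rangle\le-\epsilon V(x)-H^2(x)+\gamma^2W^2(e). \tag{4}$$

For $\Lambda>0$ and $r:=\sqrt{|\gamma^2/\Lambda^2-1|}$, the sampling bound of Nešić et al. (2009) is
$$T_{\max}(\gamma,\Lambda):=\begin{cases}\arctan(r)/(\Lambda r),&\gamma>\Lambda,\\ 1/\Lambda,&\gamma=\Lambda,\\ \operatorname{artanh}(r)/(\Lambda r),&\gamma<\Lambda.\end{cases}$$
The three cases are values of one integral. Indeed, the substitution $y=\Lambda s/(1+\Lambda s)$ gives
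$$\int_0^\infty\frac{ds}{1+2\Lambda s+\gamma^2s^2}=\frac1\Lambda\int_0^1\frac{dy}{1+(\gamma^2/\Lambda^2-1)y^2}=T_{\max}(\gamma,\Lambda). \tag{5}$$
So a quantity $q\ge0$ that starts at zero and satisfies $\dot q\le1+2\Lambda q+\gamma^2q^2$ needs at least the time $T_{\max}$ to become unbounded. This observation leads to the growth bound of Hertneck et al. (2020, Proposition 12), which we prove from scratch.

**Proposition 5.** *Let Assumptions 1 and 4 hold, let $\Lambda>0$, and put $\rho:=\max\{-\epsilon,2(L-\Lambda)\}$. For every $\hat x$, the solution of $\dot x=f_p(x,\kappa(\hat x))$, $x(0)=\hat x$, exists on $[0,T_{\max}(\gamma,\Lambda))$ and satisfies there*
$$V(x(t))\le\exp(\rho t)\,V(\hat x).$$

**Proof.** See Appendix A.

**Remark 6.** The proof uses the ratio $q=W^2/(a\exp(\rho t)-V)$ with $a>V(\hat x)$. The earlier proofs use $U=V+\gamma\phi W^2$, where $\dot\phi=-2\Lambda\phi-\gamma(\phi^2+1)$ and $\phi(0)=\lambda^{-1}$. The two are related: below the envelope, $U\le a\exp(\rho t)$ means $q\le1/(\gamma\phi)$. The quadratic in (5) and the completion of a square are therefore common to both arguments. However, $q$ is read off from the trajectory. There is no function $\phi$ to construct and keep positive, no $\lambda$ to choose, and no $\lambda$-dependent version of $T_{\max}$ to compute.

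## 4. Stability Results

Proposition 5 assigns a growth rate to each possible length of a hold interval. If these rates are negative on average along every walk in $\mathcal S(\mathcal G_\eta,c_{\rm walk})$, then $V$ decays. The following is Theorem 14 of Hertneck et al. (2020), with the decay estimate made explicit.

**Theorem 7.** *Let Assumption 1 hold, and let $h>0$, $c_{\rm walk}\in\mathbb N$ and a WHRT graph $\mathcal G_\eta$ for $\eta$ be given. For each $i\in\{1,\dots,w+1\}$, let Assumption 4 hold with parameters $(\gamma_i,L_i,\epsilon_i)$, and let $\Lambda_i>0$ satisfy*
$$ih<T_{\max}(\gamma_i,\Lambda_i). \tag{6}$$
*Put $\rho_i:=\max\{-\epsilon_i,2(L_i-\Lambda_i)\}$. Suppose that the labels $i_1,\dots,i_n$ of every walk in $\mathcal S(\mathcal G_\eta,c_{\rm walk})$ satisfy*
$$\sum_{\theta=1}^n h\,i_\theta\,\rho_{i_\theta}<0. \tag{7}$$
*Then the origin of (2) is globally asymptotically stable for all $\nu\vdash\eta'$ with $\eta'\preceq\eta$. Moreover, there are $K,\mu>0$, independent of $\nu$ and $x_0$, such that*
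$$V(x(t))\le K\exp(-\mu t)\,V(x_0)\quad\text{for all }t\ge0. \tag{8}$$

**Proof.** See Appendix B.

**Remark 8.** The functions $W$ and $H$ may depend on $i$, and existence of solutions is part of the conclusion. Of Assumption 1, only (1) and the Lipschitz property are used. Of the bounds on $W$, only $W(0)=0$ is used, because $e$ is a difference of two values of $x$ and needs no estimate of its own.

## 5. Example

Hertneck et al. (2020) consider $\dot x=x^2-x^3+u$ with $\kappa(x)=-2x$, $\eta=\binom{17}{20}$ and $h=0.195$. The parameters in their Table 1, which we take as given, satisfy Assumption 4 and (6) with
$$(\rho_1,\rho_2,\rho_3,\rho_4)=(-1.5,\,-0.5,\,2,\,4).$$
Here the exponent in estimate (B.1) below can be bounded by hand. For $i=1,\dots,4$ we have $i\rho_i\le-1.5\,i+\frac{22}3(i-1)$, and a hold interval with label $i$ contains $i-1$ losses. At most $3N/20+3$ of the first $N$ attempts are lost. At an update time $t=Nh$, the exponent is therefore at most
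$$h(-1.5N+1.1N+22)=-0.4\,t+22h.$$
The exponent is affine between updates, so this bound holds for all $t\ge 0$. Hence $V(x(t))\le73\exp(-0.4\,t)\,V(x_0)$ for every admissible dropout sequence.

## 6. Conclusion

We have reproved the WHRT stability theorem of Hertneck et al. (2020) under its original hypotheses. The proof consists of one differential inequality for a ratio, followed by a summation of growth rates. It also identifies $T_{\max}$ as a lower bound on the time that $V$ needs to reach its envelope.

## Appendix A

**Proof of Proposition 5.** Since $f_p$ is continuously differentiable, there is a unique maximal solution, defined on some interval $[0,\omega)$. We abbreviate $V=V(x(t))$, $H=H(x(t))$ and $W=W(\hat x-x(t))$. By the chain rule,¹ (3), (4) and the definition of $\rho$, for almost all $t$,
$$\tfrac{d}{dt}W^2\le(\rho+2\Lambda)W^2+2WH,\qquad \dot V\le\rho V-H^2+\gamma^2W^2. \tag{A.1}$$

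Fix $a>V(\hat x)$ and consider the gap $D(t):=a\exp(\rho t)-V$, which is positive at $t=0$. Suppose that $D$ has a first zero $t_*<\omega$. On $[0,t_*)$, the ratio $q:=W^2/D$ is nonnegative and locally Lipschitz, with $q(0)=0$. The second inequality in (A.1) gives
$$\frac{\dot D}{D}\ge\rho+\frac{H^2}{D}-\gamma^2q. \tag{A.2}$$
If $q$ were bounded on $[0,t_*)$, then (A.2) would bound $\log D$ from below, contradicting $D(t_*)=0$. So $q$ is unbounded. On the other hand, (A.1) and (A.2) give
$$\begin{aligned}\dot q=\frac1D\frac{d}{dt}W^2-q\,\frac{\dot D}{D}&\le2\Lambda q+\gamma^2q^2+2\,\frac{WH}{D}-\Big(\frac{WH}{D}\Big)^2\\&\le1+2\Lambda q+\gamma^2q^2,\end{aligned}$$
since $2y-y^2\le1$ for all real $y$. Dividing by the last expression and integrating yields
$$\int_0^{q(t)}\frac{ds}{1+2\Lambda s+\gamma^2s^2}\le t\qquad\text{for }0\le t<t_*.$$
As $q$ is unbounded, (5) shows that $t_*\ge T_{\max}$.

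Consequently, $V<a\exp(\rho t)$ for all $t<\min\{\omega,T_{\max}\}$. By (1), $x$ is bounded on this interval, so $\omega>T_{\max}$. Letting $a\downarrow V(\hat x)$ proves the claim. ∎

¹ If $V$ and $W^2$ are differentiable, this is the ordinary chain rule. Otherwise it is the usual Lipschitz version: if $\Phi$ is locally Lipschitz, $F$ and $b$ are continuous, and $\langle\nabla\Phi,F\rangle\le b$ almost everywhere, then $\frac d{dt}\Phi(x(t))\le b(x(t))$ for almost all $t$ along every solution of $\dot x=F(x)$. This follows from the gradient formula in Clarke (1983, Theorem 2.5.1). We apply it with $F=f_p(\cdot,\kappa(\hat x))$ to $\Phi=V$ and to $\Phi=W^2(\hat x-\cdot)$.

## Appendix B

**Proof of Theorem 7.** Let $\nu\vdash\eta'$, so that $\nu\vdash\eta$, and put $\rho(t):=\rho_{l_z}$ on $[\tau_z,\tau_{z+1})$. By (6), Proposition 5 applies to each hold interval in turn, including its endpoint. Thus the solution exists for all $t\ge0$, and
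$$V(x(t))\le V(x_0)\exp\Big(\int_0^t\rho(s)\,ds\Big). \tag{B.1}$$

Since $\mathcal S(\mathcal G_\eta,c_{\rm walk})$ is finite, there is $\mu>0$ such that (7) remains true when every $\rho_i$ is replaced by $\rho_i+\mu$. Take the infinite walk with labels $l_0,l_1,\dots$, and cut it whenever the cost since the previous cut reaches or exceeds $c_{\rm walk}$. Every piece lies in $\mathcal S(\mathcal G_\eta,c_{\rm walk})$. Hence each piece completed by time $t$ contributes a negative amount to $\int_0^t(\rho(s)+\mu)\,ds$. The current piece contributes at most
$$\log K:=h\,(c_{\rm walk}+w)\big(\max_i|\rho_i|+\mu\big).$$
Together with (B.1), this proves (8).

Finally, (1) and (8) give
$$\|x(t)\|\le\beta(\|x_0\|,t),\qquad \beta(s,t):=\underline\alpha_V^{-1}\big(K\exp(-\mu t)\,\overline\alpha_V(s)\big),$$
where $\beta$ is defined for all real $t$ and is nonincreasing in $t$. Since $e(t)=x(\tau_z)-x(t)$ with $t-(w+1)h\le\tau_z\le t$, the triangle inequality yields
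$$\|x(t)\|+\|e(t)\|\le3\,\beta\big(\|x_0\|,\,t-(w+1)h\big).$$
The right-hand side tends to zero as $t\to\infty$, and it tends to zero uniformly in $t\ge0$ as $x_0\to0$. This is global asymptotic stability. ∎
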